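# A Short Proof of the MISE Bound for Spectral Density Estimation from a Randomly Censored Gaussian Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Efromovich (2020) stated an asymptotic upper bound for the mean integrated squared error (MISE) of a data-driven spectral density estimator under random right censoring. This note gives a short, complete proof with the same constant. The setting is a stationary Gaussian series with exponentially decaying autocovariances, under their moment condition on the censoring. The censoring distribution may be known, or continuous and estimated. The lag-zero coefficient must carry one censoring weight instead of two, since otherwise the bound is false.

**Key Words:** Spectral Density; Right Censoring; Data-Driven Cutoff; Nelson–Aalen Estimator; Cumulants

## 1. Introduction

The second-order behavior of a zero-mean stationary series $X_t$ with summable autocovariances $\gamma_j:=\mathbb E[X_tX_{t+j}]$ is described by its spectral density

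$$g(\lambda):=(2\pi)^{-1}\gamma_0+\pi^{-1}\sum_{j\ge1}\gamma_j\cos(\lambda j),\qquad \lambda\in[-\pi,\pi].\tag{1}$$

Estimating $g$ by cutting off this series at a data-driven point goes back at least to Pickands (1970). For missing observations, Parzen (1963) reweighted the sample autocovariances, Bahamonde et al. (2010) studied them under weak dependence, and Efromovich (2014) developed efficient adaptive estimation. For censored series, Park et al. (2009) estimated autocovariances by Gaussian imputation. Anevski (2016) obtained limit theorems on compact intervals for the Nelson–Aalen estimator with dependent data.

The closest work is Wu and Efromovich (2020), to whom the estimator and the bound below are due. They combine inverse censoring weights with the cutoff of Efromovich (2014). Their article points to strong mixing theory but prints no proof. I recall a later journal article by the same authors on this problem. I could not consult it, and so make no direct comparison with its arguments.

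The present proof needs no mixing coefficients, exponential inequalities, truncation of the observations, or asymptotic expansion of the estimated weights. It rests on three observations.

1. With known weights, one Gaussian covariance inequality gives all the required moments.
2. Conditionally on the whole series, the error of an estimated weight is controlled by the rank of the observation. Hölder's inequality then treats all lags together.
3. One pathwise inequality controls both the bias and the size of the selected cutoff.

Section 2 defines the estimator, Section 3 states the bound, and Section 4 proves it.

## 2. Methodology

Let $C_t$ be i.i.d., independent of $X=\{X_t\}$, and put $G(v):=\mathbb P(C_t\ge v)$. The observations are $V_t:=\min(X_t,C_t)$ and $\Delta_t:=I(X_t\le C_t)$ for $t=1,\dots,n$.

### 2.1 Autocovariances

Use the weighted observations $Y_t:=V_t\Delta_t/G(V_t)$, as in Koul et al. (1981), and set

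$$\tilde\gamma_0:=\frac1n\sum_{t=1}^nV_tY_t,\qquad \tilde\gamma_j:=\frac1{n-j}\sum_{t=1}^{n-j}Y_tY_{t+j}\quad(j\ge1).\tag{2}$$

The assumptions below imply $G>0$. Given $X$, the $Y_t$ are then independent with means $X_t$, and $V_tY_t=X_tY_t$. Hence every $\tilde\gamma_j$ is unbiased.

For $j\ge1$, this is formula (7) of Wu and Efromovich (2020). Read literally at $j=0$, their formula gives $n^{-1}\sum Y_t^2$. Its mean $\mathbb E[X_1^2/G(X_1)]$ exceeds $\gamma_0$ whenever censoring has positive probability, so the MISE would not even tend to zero. This is why $\tilde\gamma_0$ carries a single weight.

An unknown $G$ is estimated by their formulas (8)–(9):

$$\hat G(v):=\exp\Big\{-\sum_{i=1}^n\frac{(1-\Delta_i)I(V_i\le v)}{\sum_{s=1}^nI(V_s\ge V_i)}\Big\}.\tag{3}$$

This estimator presupposes a continuous $G$, since only then is $-\ln G$ the cumulative hazard. If $G$ is known, let $\hat\gamma_j:=\tilde\gamma_j$. If it is estimated, let $\hat\gamma_j$ be given by (2) with $\hat Y_t:=V_t\Delta_t/\hat G(V_t)$ in place of $Y_t$.

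### 2.2 Cutoff

Put $b_n:=1/\ln\ln n$, let $N:=J_n:=\lceil b_n^{-1}\ln n\rceil$, and define

$$\hat F(J):=\pi^{-1}\sum_{j=J+1}^{N}(\hat\gamma_j^2-\hat\gamma_{j+N}^2).$$

The cutoff $\hat J$ is the smallest integer in $[b_n\ln n,N]$ with $\hat F(\hat J)<b_nn^{-1}\ln n$. It exists for large $n$ because $\hat F(N)=0$. The estimator is

$$\hat g(\lambda):=(2\pi)^{-1}\hat\gamma_0+\pi^{-1}\sum_{j=1}^{\hat J}\hat\gamma_j\cos(\lambda j).\tag{4}$$

## 3. Asymptotic Upper Bound

The bound of Wu and Efromovich (2020) contains a parameter $r>0$ that their article does not define. We take it to be the exponential decay rate of the autocovariances, in the weak sense

$$\limsup_{j\to\infty}j^{-1}\ln|\gamma_j|\le-r.\tag{5}$$

This covers every class of the form $|\gamma_j|\le Q(1+j)^qe^{-rj}$. It also covers Gaussian series with strong mixing coefficients $\alpha(j)=O(e^{-rj})$, since for these $|\gamma_j|\le2\pi\gamma_0\alpha(j)$. A decay condition is unavoidable, because the MISE of (4) is at least $\pi^{-1}\sum_{j>N}\gamma_j^2$. The closing remark shows that this reading of $r$ gives exactly their constant.

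**Assumption 1.** *$\{X_t\}$ is a zero-mean stationary Gaussian series with $\gamma_0>0$.*

**Assumption 2.** *$\mathbb E\big|X_1^8/G(X_1)^7\big|^{2+\delta}<\infty$ for some $\delta>0$.*

**Theorem 1.** *Let Assumptions 1 and 2 and condition (5) hold. Suppose that $G$ is known, or that $G$ is continuous and estimated by (3). Then the estimator (4), with the lag-zero convention (2), satisfies*

$$\mathbb E\int_{-\pi}^{\pi}(\hat g-g)^2\,d\lambda\le(2\pi nr)^{-1}\ln(n)\,d^*\,(1+o(1)),\tag{6}$$

*where*

$$d^*:=\Big\{\mathbb E\Big[\frac{V_1^2\Delta_1}{G(V_1)^2}\Big]\Big\}^2+2\sum_{j\ge1}\gamma_j^2.$$

## 4. Proof

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean norm. Constants in $\lesssim$ and $O(\cdot)$ depend only on $g$, $G$ and $r$.

Assumption 2 forces $G>0$ everywhere. Using it on $\{X_1>1\}$, and using $G(X_1)\ge G(1)$ elsewhere, we get

$$\mathbb E\big[(1+|X_1|)^{12}G(X_1)^{-12}\big]<\infty.\tag{7}$$

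In particular, $\mathbb EY_1^{12}<\infty$. The autocovariances of $Y_t$ are $c_0=\mathbb EY_1^2$ and $c_h=\gamma_h$ for $h\ne0$. Thus $d^*=\sum_{h\in\mathbb Z}c_h^2$.

### 4.1 Known weights

We use a classical fact of Kolmogorov and Rozanov (1960): *if $W,W'$ are jointly Gaussian vectors, the absolute correlation between square-integrable functions of $W$ and of $W'$ is at most the largest correlation between linear functions of them.* The rest of this subsection is the usual cumulant method (Brillinger, 2001).

**Lemma 1.** *Let $A,A'\subset\mathbb Z$ have at most six elements each and be at distance at least $m\ge1$. If $f$ and $f'$ are square-integrable functions of $(X_t,C_t)_{t\in A}$ and $(X_t,C_t)_{t\in A'}$ respectively, then*

$$|\mathrm{Cov}(f,f')|\lesssim e^{-rm/2}(\mathbb Ef^2\,\mathbb Ef'^2)^{1/2}.$$

*Proof.* By (5), $g$ is analytic. It is not identically zero, so for some $\varepsilon>0$ the set $\{g<\varepsilon\}\subset[-\pi,\pi]$ has measure at most 1. For a unit vector $u\in\mathbb R^A$, the function $p(\lambda)=|\sum u_te^{it\lambda}|^2$ is at most 6 and has integral $2\pi$. Hence

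$$\mathrm{Var}\Big(\sum u_tX_t\Big)=\int pg\ge\varepsilon(2\pi-6).$$

The same holds for $A'$. So linear functions of $(X_t)_{t\in A}$ and $(X_t)_{t\in A'}$ have correlation $O(e^{-rm/2})$.

Given $X$, the variables $f$ and $f'$ are independent, so their covariance equals that of $\mathbb E[f\mid X]$ and $\mathbb E[f'\mid X]$. Apply the Gaussian fact to these two functions. ∎

Now let each of $P_1,\dots,P_4$ be a product of one or two of the $Y_t$. Their joint cumulant is bounded. If they split into two nonempty groups whose time indices are at distance at least $m$, then

$$|\mathrm{cum}(P_1,\dots,P_4)|\lesssim e^{-rm/2}.\tag{8}$$

Indeed, by Lemma 1 and (7), every moment $\mathbb E\prod_{i\in S}P_i$ factorizes across the groups up to this error. The cumulant is a fixed polynomial in these bounded moments, and it vanishes under exact factorization.

**Lemma 2.** *Let $\xi:=(\tilde\gamma_j-\gamma_j)_{j=1}^{2N}$. For all $0\le J\le2N$ and all unit vectors $u\in\mathbb R^{2N}$,*

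$$\mathbb E\Big(\sum_{j=1}^J\xi_j^2-\frac{Jd^*}n\Big)^2\lesssim\frac N{n^2},\qquad \mathbb E\langle u,\xi\rangle^4\lesssim\frac1{n^2},\qquad \mathbb E(\tilde\gamma_0-\gamma_0)^2\lesssim\frac1n.$$

*Proof.* The last bound follows from Lemma 1 applied to the variables $V_tY_t$.

Four points of diameter $\ell$ have a gap of at least $\ell/3$. So (8) shows that $\kappa(i,j,k):=\mathrm{cum}(Y_0,Y_i,Y_j,Y_k)$ is absolutely summable over $\mathbb Z^3$. Expanding fourth moments gives Bartlett's formula

$$\Sigma_{jk}:=\mathbb E\xi_j\xi_k=\sum_h\frac{n_{jk}(h)}{(n-j)(n-k)}\big\{c_hc_{h+k-j}+c_{h+k}c_{h-j}+\kappa(j,h,h+k)\big\}.$$

Here $n_{jk}(h)\le n$ counts the pairs $1\le s\le n-j$, $1\le t\le n-k$ with $t-s=h$. In particular, $n_{jj}(h)=(n-j-|h|)_+$.

For $k=j$, the first term in braces contributes $d^*/n+O(N/n^2)$. The other two contribute $O(1/n)$ even after summation over $j$. Therefore

$$\sum_{j=1}^J\Sigma_{jj}=\frac{Jd^*}n+O\Big(\frac1n\Big),\qquad \max_j\sum_k|\Sigma_{jk}|\lesssim\frac1n,\tag{9}$$

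where the second bound uses only the summability of $c$ and $\kappa$.

Next, $\mathrm{cum}(\xi_{j_1},\dots,\xi_{j_4})$ is the average over $(t_1,\dots,t_4)$ of the joint cumulants of the products $Y_{t_i}Y_{t_i+j_i}$. For all but $O(nN^3)$ quadruples, the ordered $t_i$ have a gap of at least $3N$, and (8) applies with $m=N$. Since $N/\ln n\to\infty$, the average is $O(N^3/n^3)$. Consequently,

$$\mathrm{Var}\Big(\sum_{j=1}^J\xi_j^2\Big)=2\sum_{j,k\le J}\Sigma_{jk}^2+O(N^5/n^3),\qquad \mathbb E\langle u,\xi\rangle^4=3(u^\top\Sigma u)^2+O(N^5/n^3).$$

The first two claims now follow from (9). ∎

### 4.2 Estimated weights

This subsection is needed only when $G$ is continuous and estimated. Put $D_t:=\hat Y_t-Y_t$ and $k_t:=\#\{1\le s\le n:X_s\ge X_t\}$. The variance bound in the proof of Lemma 1 shows that the $X_t$ are almost surely distinct. So the ranks $k_t$ are a permutation of $1,\dots,n$.

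**Lemma 3.** *$\mathbb E[D_t^4\mid X]\lesssim w_t^4k_t^{-2}$, where $w_t:=|X_t|G(X_t)^{-3/2}$.*

*Proof.* All expectations in this proof are conditional on $X$. Let $H:=-\ln G$. For $v\le X_t$, define

$$R(v):=1+\sum_{s\ne t}I(V_s\ge v),\qquad M(v):=\sum_{s\ne t}(1-\Delta_s)I(V_s\le v),$$

$$z(v):=G(v)\exp\Big\{\int_{-\infty}^v\frac{dM}R\Big\}-1.$$

These processes do not involve $C_t$, and $D_t=Y_tz(X_t)$. Since $\mathbb EY_t^4=X_t^4G(X_t)^{-3}$, it suffices to prove that $\psi(v):=\mathbb Ez(v)^4$ satisfies $G^3\psi\lesssim k_t^{-2}$.

The $C_s$ are independent with continuous cumulative hazard $H$, and $M$ counts those that fall before the fixed times $X_s$. Thus $M$ has unit jumps and compensator $\int(R-1)\,dH$. This is the basic counting-process identity of Aalen (1978).

The process $z$ is bounded for fixed $n$ and starts at $z(-\infty)=0$. Between jumps, $dz=-(1+z)\,dH$. At a jump, $1+z$ is multiplied by $e^{1/R}$. Hence $d\psi=\mathbb E\Phi(z,R)\,dH$, where

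$$\Phi(z,R):=(R-1)\big\{(e^{1/R}z+e^{1/R}-1)^4-z^4\big\}-4z^3(1+z).$$

The coefficient of $z^4$ is $(R-1)(e^{4/R}-1)-4\le2.9$. For $R=1,2,3$ this is checked directly, and for $R\ge4$ it follows from $e^x-1\le(e-1)x$ on $[0,1]$. The coefficients of $z^3$ and $z^2$ are $O(R^{-1})$, and the remaining two are $O(R^{-2})$. Young's inequality therefore gives

$$\Phi(z,R)\le3z^4+O(R^{-2}).$$

Counting only those $s$ with $X_s\ge X_t$ shows that $R(v)\ge1+\beta$, where $\beta$ is binomial with parameters $k_t-1$ and $G(v)$. Thus

$$\mathbb ER^{-2}\le\mathbb E\frac2{(\beta+1)(\beta+2)}\le\frac2{k_t^2G^2}.$$

It follows that $d(G^3\psi)=G^3(d\psi-3\psi\,dH)\lesssim k_t^{-2}G\,dH$. Integrate, and use $\int G\,dH\le1$. ∎

**Lemma 4.** *$\mathbb E\sum_{j=0}^{2N}(\hat\gamma_j-\tilde\gamma_j)^2\lesssim N^{2/3}/n$.*

*Proof.* In this proof, extend the sample sequences by zero outside $1,\dots,n$, and write $|f|_p:=(n^{-1}\sum_{t\in\mathbb Z}|f_t|^p)^{1/p}$.

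Let $p\in\{4/3,2\}$ and $1/q=1/p-1/8$. The conditional Minkowski inequality, Lemma 3 and Hölder's inequality give

$$\mathbb E\big[|D|_p^4\mid X\big]\lesssim\big|(w_tk_t^{-1/2})_t\big|_p^4\le|w|_8^4\Big(\frac1n\sum_{k=1}^nk^{-q/2}\Big)^{4/q}.$$

Here $q=8/5$ or $8/3$, and $\mathbb Ew_1^8<\infty$ by (7). Therefore

$$\mathbb E|D|_{4/3}^4\lesssim n^{-2},\qquad \mathbb E|D|_2^4\lesssim n^{-3/2}.\tag{10}$$

At lag zero, $|\hat\gamma_0-\tilde\gamma_0|\le|X|_4|D|_{4/3}$, which has second moment $O(1/n)$.

For the other lags, put $\eta:=(\hat\gamma_j-\tilde\gamma_j)_{j=1}^{2N}$. For a unit vector $u\in\mathbb R^{2N}$, let $S_t^\pm:=\sum_ju_jY_{t\pm j}$. Then

$$\sum_ju_j\Big(1-\frac jn\Big)\eta_j=\frac1n\sum_tD_t(S_t^++S_t^-)+\frac1n\sum_ju_j\sum_tD_tD_{t+j}.\tag{11}$$

Expanding the square gives $|S^\pm|_2^2\le\Lambda:=|Y|_2^2+2\sum_{j=1}^{2N}|\tilde\gamma_j|$, and $\mathbb E\Lambda\lesssim1$ by Lemma 2. The triangle inequality gives $|S^\pm|_8\le\sqrt{2N}\,|Y|_8$. Hence

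$$|S^\pm|_4\le|S^\pm|_2^{1/3}|S^\pm|_8^{2/3}\lesssim N^{1/3}\Lambda^{1/6}|Y|_8^{2/3}.$$

The right side of (11) is at most $|D|_{4/3}(|S^+|_4+|S^-|_4)+\sqrt{2N}\,|D|_2^2$. Taking the supremum over $u$ yields

$$\|\eta\|^2\lesssim N^{2/3}|D|_{4/3}^2\,\Lambda^{1/3}|Y|_8^{4/3}+N|D|_2^4.$$

Take expectations, using (10) and Hölder's inequality with exponents $2,3,6$. The result is $O(N^{2/3}n^{-1}+Nn^{-3/2})$, as required. ∎

### 4.3 Proof of Theorem 1

Let $\zeta_j:=\hat\gamma_j-\gamma_j$ and $\zeta:=(\zeta_j)_{j=1}^{2N}=\xi+\eta$, where $\eta=0$ if $G$ is known. We first show that

$$Z:=\max_{0\le J\le2N}\Big|\sum_{j=1}^J\zeta_j^2-\frac{Jd^*}n\Big|\quad\text{satisfies}\quad\mathbb EZ\lesssim\frac{N^{5/6}}n.\tag{12}$$

Start with $\xi$ in place of $\zeta$, and argue as in the Glivenko–Cantelli theorem. Take a grid of $O(N^{1/3})$ integers from $0$ to $2N$ with spacing $O(N^{2/3})$. By Lemma 2, the maximum over the grid has mean $O((N^{1/3}\cdot N/n^2)^{1/2})=O(N^{2/3}/n)$. The partial sums are monotone, so the points between add only $O(N^{2/3}/n)$. Replacing $\xi$ by $\zeta$ changes the maximum by at most $2\|\xi\|\|\eta\|+\|\eta\|^2$. By Lemmas 2 and 4, this has mean $O(N^{5/6}/n)$, which proves (12).

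Put $B(J):=\sum_{j>J}\gamma_j^2$. For $0\le J\le N$,

$$\pi\hat F(J)=\sum_{j=J+1}^N(\gamma_j^2-\gamma_{j+N}^2)+\sum_{j=J+1}^N(\zeta_j^2-\zeta_{j+N}^2)+2\sum_{j=J+1}^N(\gamma_j\zeta_j-\gamma_{j+N}\zeta_{j+N}).$$

The first term is within $2B(N)$ of $B(J)$. The second is at most $4Z$ in absolute value, because its two blocks have equal length. The third equals $2a_J\langle u_J,\zeta\rangle$ for a deterministic unit vector $u_J$ and a number $a_J$ with $a_J^2\le B(J)$. Its absolute value is thus at most $B(J)/2+2\langle u_J,\zeta\rangle^2$. So, simultaneously for all $J\le N$,

$$|\pi\hat F(J)-B(J)|\le\tfrac12B(J)+\Omega,\qquad \Omega:=2B(N)+4Z+2\max_{J\le N}\langle u_J,\zeta\rangle^2.\tag{13}$$

By Lemmas 2 and 4, the last maximum has mean at most

$$2\Big(\sum_{J\le N}\mathbb E\langle u_J,\xi\rangle^4\Big)^{1/2}+2\,\mathbb E\|\eta\|^2\lesssim N^{2/3}/n.$$

Also $B(N)\lesssim1/n$. Hence $\mathbb E\Omega\lesssim N^{5/6}/n$.

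Let $\tau:=\pi b_nn^{-1}\ln n$, and let $K$ be the smallest integer with $K\ge b_n\ln n$ and $B(K)\le1/n$. By (5),

$$K\le(1+o(1))\frac{\ln n}{2r}<N.$$

We apply (13) twice. At $J=\hat J$, where $\pi\hat F(\hat J)<\tau$, it gives

$$B(\hat J)\le2\tau+2\Omega.\tag{14}$$

If $\hat J>K$, then $\pi\hat F(K)\ge\tau$, and (13) at $J=K$ gives $\Omega\ge\tau-3/(2n)\ge\tau/2$. Since $\hat J\le N$, we always have $\hat J\le K+2N\Omega/\tau$. Therefore

$$\mathbb E\hat J\le K+O(b_n^{-2}N^{5/6})\le(1+o(1))\frac{\ln n}{2r}.\tag{15}$$

Finally, Parseval's identity and (14) give

$$\pi\int_{-\pi}^\pi(\hat g-g)^2=\tfrac12\zeta_0^2+\sum_{j=1}^{\hat J}\zeta_j^2+B(\hat J)\le\frac{d^*\hat J}n+\big(\tfrac12\zeta_0^2+Z+2\tau+2\Omega\big).$$

The term in parentheses has mean $O(\tau+N^{5/6}/n)=o(n^{-1}\ln n)$. Together with (15), this proves (6). ∎

**Remark.** Under the hypotheses of Theorem 1, equality holds in (6) when $\gamma_j=e^{-r|j|}$. Jensen's inequality and (14) give

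$$e^{-2r(\mathbb E\hat J+1)}\le\mathbb EB(\hat J)\lesssim n^{-1}\ln n,$$

so $\mathbb E\hat J\ge(1-o(1))\ln n/(2r)$. By Parseval's identity, the MISE is at least $\pi^{-1}(d^*\mathbb E\hat J/n-\mathbb EZ)$. The constant in (6) therefore cannot be lowered for this estimator.
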